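# Sparse or Consistent: Convex Margin Losses for Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A margin loss for bipartite matching raises the score of the observed matching relative to some rival matchings. The structured support vector machine (SSVM) needs one rival per subgradient, but it is not Fisher consistent for the Hamming loss. The adversarial loss of Fathony et al. (2018) is consistent, but on $n$ items it mixes up to $(n-1)^2$ rivals. We ask whether another loss could be consistent with few rivals.

Our lower bounds cover nonnegative convex losses of the $n\times n$ pairwise potentials that have exact subgradients built from $k$ nonnegatively weighted rivals. They allow any decoder, even a randomized one. If the loss is symmetric under renumbering of the items, consistency requires $k\ge\lfloor (n-1)/2\rfloor^2$, so the adversarial loss is optimal within a factor $4+o(1)$. Without symmetry, it still requires $k=\Omega(n^{1/40})$. The best worst-case excess Hamming loss of a symmetric loss with $k$ rivals lies between $n/(k+1)-2$ and $n/k$. When the rivals come from a label-independent normalizer, a truncation of the adversarial game is exactly optimal, and its excess is $\Theta(n/k)$ for $k$ up to a constant fraction of $n^2$.

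## 1 Introduction

How many wrong matchings must a learner compare with the right one? Max-margin training compares it with one, found by a single run of the Hungarian algorithm (Taskar et al., 2005; Tsochantaridis et al., 2005). Adversarial training compares it with the equilibrium mixture of a zero-sum game (Fathony et al., 2018). A method that generates its rivals one at a time would like a loss with two properties:

- **Sparsity:** a subgradient can always be assembled from a few matchings.
- **Consistency:** minimizing the population loss over all potentials also minimizes the expected Hamming loss.

The SSVM has the first property and the adversarial loss has the second. Fathony et al. report that their constraint generation method uses between 5.8 and 14.4 permutations on average. This suggests that a better designed loss might guarantee both.

We show that no convex margin loss on pairwise potentials does, and we quantify the trade-off (Table 1). The main tool is a rigidity property. At certain distributions, consistency forces the subgradient to be an invertible affine function of the observed matching. We then construct distributions at which no such function is sparse.

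*Table 1.* Results for nonnegative convex losses with $k$ rivals and arbitrary decoders. The classes are defined in Section 3.

| Losses | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| Symmetric | Rivals needed for consistency | $\lfloor (n-1)/2\rfloor^2$ | $(n-1)^2$ |
| All | Rivals needed for consistency | $\Omega(n^{1/40})$ | $(n-1)^2$ |
| Symmetric | Excess Hamming loss | $n/(k+1)-2$ | $n/k$ |
| $k$-sparse normalizer, $k\le\lfloor n/33\rfloor^2$ | Excess Hamming loss | $\lfloor n/33\rfloor/(8k)$ | $n/k$ |

## 2 Previous Losses and Lower Bounds

### 2.1 Matchings and Marginals

We identify a matching with its $n\times n$ permutation matrix $Y$, and assume $n\ge3$. Potentials $f\in\mathbb R^{n\times n}$ give it the score $\langle f,Y\rangle$. Let $h(f)=\max_Y\langle f,Y\rangle$. Write $\mathcal B_n$ for the doubly stochastic matrices, $\mathcal B_{n,k}$ for the mixtures of at most $k$ permutations, and $J$ for the all-ones matrix. A *line sum* is a row or column sum.

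We use three standard facts. See Schrijver (2003) for the first two. The third follows from Rockafellar (1970, Theorem 25.6).

- **(F1)** For $Q\in\mathcal B_n$, the matrix $kQ$ is a convex combination of integer matrices with line sums $k$, each obtained by rounding the entries of $kQ$ up or down. A bipartite multigraph of maximum degree $k$ splits into $k$ matchings, so each rounding is a sum of $k$ permutations.
- **(F2)** Every $D\in\mathcal B_n$ is a mixture, with strictly positive weights, of all permutations $Y$ in its support. The differences $Y-D$ span the matrices on that support with zero line sums.
- **(F3)** If a finite convex function $F$ has a subgradient in a closed set $C$ at every point, then $\partial F(f)=\operatorname{conv}(\partial F(f)\cap C)$ for every $f$.

### 2.2 Excess Loss and Fisher Consistency

Throughout, a *loss* is a finite, nonnegative function $S(f,Y)$ that is convex in $f$. A *decoder* is any map $P:\mathbb R^{n\times n}\to\mathcal B_n$, giving the marginals of a possibly randomized prediction. If labels follow a distribution $p$ with mean $D$, the expected Hamming loss of the prediction exceeds the Bayes optimum by $h(D)-\langle P(f),D\rangle$. Define

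$$\varepsilon(S,P)=\sup_p\ \sup_{(f_t)}\ \limsup_{t\to\infty}\ \big[h(D)-\langle P(f_t),D\rangle\big],$$

where $(f_t)$ ranges over the minimizing sequences of the risk $\mathbb E_{Y\sim p}S(f,Y)$. We call $S$ **consistent** if $\varepsilon(S,P)=0$ for some decoder. Sequences are used, as in Tewari & Bartlett (2007), because a minimizer need not exist.

### 2.3 Maximum Margin and Adversarial Losses

The SSVM loss is $\max_{Y'}[n-\langle Y,Y'\rangle+\langle f,Y'-Y\rangle]$. Fathony et al. (2018) show that it is inconsistent by adapting an example of Liu (2007). Their adversarial loss is $\Phi_\infty(f)-\langle f,Y\rangle$, where

$$\Phi_\infty(f)=\max_{Q\in\mathcal B_n}\big[\langle f,Q\rangle+n-h(Q)\big]=n+\min_{P\in\mathcal B_n}\max_{Q\in\mathcal B_n}\langle f-P,Q\rangle. \tag{1}$$

Nowak-Vila et al. (2020) develop its statistical theory for general structured outputs.

The closest earlier work is Nowak-Vila et al. (2022). They derive a necessary condition for consistency of the max-margin loss, which the permutation Hamming loss violates. Their proof compares extreme points of the Bayes regions with mixtures of two labels, and our proofs build on this idea. Fei & Luo (2026) give further counterexamples for the same loss. These results concern one particular loss with one rival.

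### 2.4 Bounds for Classes of Losses

Ramaswamy & Agarwal (2016) bound the dimension of every consistent convex loss. Their method perturbs the label distribution within the kernel of the subgradients, and it is one step of our Lemma 1. Dimension alone gives no obstruction here, since $n^2$ potentials suffice for consistency. Struminsky et al. (2018) quantify the guarantees of inconsistent quadratic losses. We know of no earlier bound on the number of rivals that applies to a whole class of matching losses.

## 3 Approach

We first define the class of losses. We then treat exact consistency, followed by approximate consistency.

### 3.1 Rival Formulation

For $k\ge1$, let

$$C_k(Y)=\Big\{\sum_{s=1}^k w_s(Y_s-Y):\ w_s\ge0,\ Y_s\text{ permutations}\Big\}.$$

This set is a finite union of polyhedral cones, so it is closed.

**Definition 1.** A loss *has $k$ rivals* if $\partial S(f,Y)$ meets $C_k(Y)$ for all $f$ and $Y$. It is *symmetric* if $S(\sigma f\tau,\sigma Y\tau)=S(f,Y)$ for all permutation matrices $\sigma,\tau$.

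The rivals and their weights may depend arbitrarily on $f$ and $Y$. Symmetry says that the loss does not depend on how the items are numbered.

The structured perceptron has one rival. So does the SSVM, with any margins, with slack rescaling, or with a squared hinge. The sum of the $k$ largest hinge terms has $k$ rivals. By Carathéodory's theorem for cones, every loss that is a convex nondecreasing function of the margins $\langle f,Y'-Y\rangle$ has $(n-1)^2$ rivals. This includes the adversarial loss, which is also symmetric.

### 3.2 Consistency Analysis

**Theorem 1.** *If a symmetric loss with $k$ rivals is consistent, then $k\ge\lfloor (n-1)/2\rfloor^2$.*

**Theorem 2.** *There is an absolute constant $C$ such that no loss with $k$ rivals, symmetric or not, is consistent when $n\ge Ck^{40}$.*

Both theorems rest on the next lemma. Call $D\in\mathcal B_n$ *balanced* if there are $u,v\in\mathbb R^n_{\ge0}$ with $D_{ij}=u_i+v_j$ whenever $D_{ij}>0$. Then $D_{ij}\le u_i+v_j$ everywhere, so every permutation in the support attains $h(D)=\sum_iu_i+\sum_jv_j$. Matrices of this form are studied by Brualdi & Dahl (2022). Let $\mathcal Y$ be the set of permutations in the support of $D$, and let $V=\operatorname{span}\{Y-D:Y\in\mathcal Y\}$.

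**Lemma 1 (rigidity).** *Let $S$ be a consistent loss with $k$ rivals, and let $D$ be balanced. There is an invertible linear map $M:V\to V$ with*

$$M(Y-D)\in C_k(Y)\quad\text{for all }Y\in\mathcal Y.$$

*If a group $G$ of row and column renumberings preserves $S$ and $D$, then $M$ can be chosen to commute with $G$.*

Appendix A proves the lemma and Appendix B proves Theorem 2. The latter uses a balanced matrix with many exponentially small entries at unrelated scales. Theorem 1 follows from a shorter construction.

*Proof of Theorem 1.* Let $m=\lfloor(n-1)/2\rfloor$. Take rows $A\cup A'\cup\{a\}$ and columns $B\cup B'\cup\{b\}$, where $A,A',B,B'$ each have size $m$. If $n$ is even, add an isolated entry equal to $1$, with $u=v=1/2$ there. The support of $D$ consists of the six blocks

$$A\times B,\qquad \{(a,b)\},\qquad A\times B',\qquad \{a\}\times B',\qquad A'\times B,\qquad A'\times\{b\}.$$

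With $N=m^2+2m+3$, put

$$u_A=v_B=x=\frac{m+2}{2mN},\qquad u_a=v_b=y=\frac3{2N},\qquad u_{A'}=v_{B'}=z=\frac{2m+1}{2N}.$$

The three kinds of line sum are $2mx+m(x+z)$, $\ 2y+m(y+z)$ and $m(x+z)+y+z$. All equal $1$, so $D$ is balanced.

The $m$ columns of $B'$ can only be matched to the $m+1$ rows of $A\cup\{a\}$. Hence each $Y\in\mathcal Y$ uses exactly one entry of $(A\times B)\cup\{(a,b)\}$.

Let $G$ permute $A,A',B,B'$ independently, take $M$ from Lemma 1, and suppose $k<m^2$. Consider any $Y\in\mathcal Y$ that uses $(a,b)$, and let $g=M(Y-D)$. This $Y$ matches $A$ with $B'$ and $A'$ with $B$, so its stabilizer is transitive on $A\times B$. Thus $g$ is constant on $A\times B$.

Since $g$ vanishes outside the support of $D$, its rivals of positive weight lie in $\mathcal Y$. Together they touch at most $k<m^2$ entries of $A\times B$, so the constant is zero. All these rivals therefore use $(a,b)$, and $g_{ab}=0$.

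Let $D_1$ be the average of all $Y\in\mathcal Y$ that use $(a,b)$. The matrix $M(D_1-D)$ is fixed by $G$, so it is constant on each block. It vanishes at $(a,b)$ and on $A\times B$. Its line sums are zero, so it vanishes on the other four blocks too. But $D_1\ne D$, which contradicts the invertibility of $M$. □

### 3.3 Approximate Consistency

**Theorem 3.** *For every symmetric loss $S$ with $k$ rivals and every decoder $P$,*

$$\varepsilon(S,P)\ge\frac{n-2}{k+1}-1\ge\frac n{k+1}-2.$$

*Proof.* Take $g=\sum_sw_s(Y_s-I)\in\partial S(0,I)\cap C_k(I)$. By symmetry, $\sigma g\tau\in\partial S(0,\sigma\tau)$. We construct a distribution $p$ whose risk is minimized at $f=0$ and which gives $I$ a mass $\alpha$ with $\alpha n\ge(n-2)/(k+1)$. If $g=0$, the point mass at $I$ will do.

Otherwise let $W=-\operatorname{tr}g>0$. If $Y_s$ moves $m_s$ items, then $W=\sum_sw_sm_s$, so $w_sm_s\ge W/k$ for some $s$. Turn this $Y_s$ into a permutation $R$ without fixed points. If it has at least two fixed points, permute them cyclically. If it has exactly one, insert that point into a cycle. In every case $R$ retains at least a fraction $\theta=(n-2)/(n-1)$ of the off-diagonal ones of $Y_s$. Since $g$ is nonnegative off the diagonal,

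$$W':=\operatorname{tr}(gR^\top)=\langle g,R\rangle\ge\theta W/k.$$

Set $\alpha=W'/(W+W')\ge\theta/(k+1)$. Let $p$ put mass $\alpha$ on $I$ and spread the rest uniformly over the conjugates of $R^\top$. The matrix $\alpha g+(1-\alpha)gR^\top$ has zero trace and zero line sums, so the average of its conjugates is zero. That average is a subgradient of the risk at $0$, as required.

By symmetry, $0$ also minimizes the risk of every translate $\sigma p$. If $D$ is the mean of $p$, each translate has $h(\sigma D)=h(D)\ge\alpha n$. The average of $\langle P(0),\sigma D\rangle$ over $\sigma$ is $1$. Some translate therefore has excess at least $\alpha n-1$. □

### 3.4 Truncated Game Formulation

Say that a loss has a *$k$-sparse normalizer* if

$$S(f,Y)=\Phi(f)-\langle f,Y\rangle+c(Y)$$

and $\Phi$ has a subgradient in $\mathcal B_{n,k}$ at every point. Such a loss has the Fenchel–Young form (Blondel et al., 2020). It has $k$ rivals, and they do not depend on the label. It need not be symmetric.

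One example restricts the adversary in Eq. (1) to $k$ permutations. Define

$$\Phi_k(f)=\max_{Q\in\mathcal B_{n,k}}\big[\langle f,Q\rangle+n-h(Q)\big],\qquad \gamma(n,k)=\sup_f\big[\Phi_\infty(f)-\Phi_k(f)\big].$$

The *truncated adversarial loss* $\Phi_k(f)-\langle f,Y\rangle$ is symmetric. It is nonnegative because $Q=Y$ is feasible.

**Theorem 4.** *The minimum of $\varepsilon(S,P)$ over losses with a $k$-sparse normalizer and over all decoders equals $\gamma(n,k)$. It is attained by the truncated adversarial loss, with $P(f)$ a minimizer in Eq. (1).*

**Theorem 5.** *For all $k$, we have $n/k-1\le\gamma(n,k)\le n/k$. If $k\le\lfloor n/33\rfloor^2$, then also $\gamma(n,k)\ge\lfloor n/33\rfloor/(8k)$.*

Together with Theorem 3, these show that the best excess of a symmetric loss with $k$ rivals is $(1+o(1))\,n/k$ when $k\to\infty$ and $k=o(n)$. For $k>(n-1)^2$ we have $\Phi_k=\Phi_\infty$, and Theorem 4 recovers the consistency of the adversarial loss. Appendix C proves Theorem 5.

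*Proof of Theorem 4.* For the stated decoder, Eq. (1) gives $\Phi_\infty(f)\ge n+\langle f-P(f),D\rangle$. Hence

$$h(D)-\langle P(f),D\rangle\le\gamma(n,k)+\big[\Phi_k(f)-\langle f,D\rangle\big]-\big[n-h(D)\big].$$

The first bracket is the risk. It is at most $n-h(D)$ when $f$ is a Bayes optimal permutation matrix. So the limiting excess along any minimizing sequence is at most $\gamma(n,k)$.

For the lower bound, take any loss in the class and any $D\in\mathcal B_n$ with positive entries. By (F3), all subgradients of $\Phi$ lie in $\mathcal B_n$. So $\Phi(f)-\langle f,D\rangle$ depends only on the projection of $f$ onto the matrices with zero line sums. It is coercive on that subspace, because $\Phi\ge h-\max c$ and $D$ is in the relative interior of $\mathcal B_n$. It therefore has a minimizer $f$.

By (F3), $D$ is a convex combination $\sum_i\lambda_iQ_i$ with $Q_i\in\partial\Phi(f)\cap\mathcal B_{n,k}$. The same $f$ minimizes the risk of any distribution with mean $Q_i$. For every matrix $\Psi$, it follows that

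$$\varepsilon(S,P)\ge\sum_i\lambda_i\big[h(Q_i)-\langle P(f),Q_i\rangle\big]\ge\sum_i\lambda_ih(Q_i)-h(D)\ge\langle\Psi,D\rangle+n-h(D)-\Phi_k(\Psi).$$

Taking the supremum over $D$ and then over $\Psi$ gives $\gamma(n,k)$. □

## 4 Consequences and Scope

### 4.1 Constraint Generation

For $0<\epsilon\le n$, Theorem 5 and Carathéodory's theorem show that an $\epsilon$-optimal adversary in Eq. (1) needs $\Theta(\min\{n/\epsilon,n^2\})$ permutations in the worst case. The double oracle method of Fathony et al. must then generate at least that many, for every initialization and tie-breaking rule. This is a property of the equilibrium, so it binds any solver that lists a mixture. The exponential bounds of Zhang & Sandholm (2024) concern other games.

### 4.2 An Efficient Sparse Loss

We do not know how to evaluate $\Phi_k$ efficiently. A discretization of the projection loss of Blondel (2019) achieves excess $2n/k$ in polynomial time.

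**Proposition 1.** *There is a symmetric loss with a $k$-sparse normalizer, computable by one minimum-cost flow, and a deterministic polynomial-time decoder with $\varepsilon(S,P)\le2n/k$.*

*Proof.* Let $\varphi$ interpolate $q^2$ linearly between multiples of $1/k$, and let $\Omega(Q)=\sum_{ij}\varphi(Q_{ij})$. Put

$$S(f,Y)=n+\max_{Q\in\mathcal B_n}\big[\langle f,Q-Y\rangle-\Omega(Q)\big].$$

By (F1), some maximizer $Q$ has $kQ$ integral, and finding it is a convex-cost flow problem. Decode by a maximum weight matching for $Q$.

By Fenchel duality, the infimum of the risk is $n-\Omega(D)$. Comparing $Q$ with the feasible point $(Q+D)/2$ shows that the risk exceeds its infimum by at least $\Omega(Q)+\Omega(D)-2\Omega((Q+D)/2)$. So for every limit point $Q$ along a minimizing sequence, $\varphi$ is affine between $Q_{ij}$ and $D_{ij}$. Thus $|Q_{ij}-D_{ij}|\le1/k$, and the limiting excess is at most $2n/k$. □

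### 4.3 Role of the Assumptions

Our bounds count matchings in an exact subgradient. They do not bound the running time of methods that work directly with marginals or with sampled gradients.

Theorem 1 also needs the weights to be nonnegative. To see this, let $X$ be the orthogonal projection of $f$ onto the matrices with unit line sums, and let $\nu=\max(0,-\min_{ij}X_{ij})$. Set

$$S(f,Y)=n-\langle X,Y\rangle+n^2\nu,\qquad P(f)=\frac{X+\nu J}{1+n\nu}.$$

The risk is at least $n-\langle P(f),D\rangle$, with equality when $f\in\mathcal B_n$. So this symmetric loss is consistent. It always has a subgradient $J/n-Y$ or $J/n-Y-n(n-1)(U_{ij}-J/n)$, where $U_{ij}$ averages the permutations using $(i,j)$. Since $J/n\in\mathcal B_{n,n}$ and $U_{ij}\in\mathcal B_{n,n-1}$, it needs only $2n-1$ rivals with signed weights.

## 5 Conclusions and Future Work

The large mixtures in adversarial bipartite matching are forced by consistency. Every consistent symmetric convex margin loss needs quadratically many rivals in the worst case, and dropping symmetry cannot make the number subpolynomial. Three questions remain open:

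- What is the constant in Theorem 1?
- What is the true exponent in Theorem 2? We have not tried to optimize it.
- Does the $\Omega(n/k)$ excess persist for label-dependent symmetric losses when $n\ll k\ll n^2$?

## References

Blondel, M. Structured prediction with projection oracles. In *NeurIPS*, 2019.

Blondel, M., Martins, A. F. T., and Niculae, V. Learning with Fenchel–Young losses. *JMLR*, 21, 2020.

Brualdi, R. A. and Dahl, G. Diagonal sums of doubly stochastic matrices. *Linear and Multilinear Algebra*, 70(20), 2022.

Fathony, R., Behpour, S., Zhang, X., and Ziebart, B. D. Efficient and consistent adversarial bipartite matching. In *ICML*, 2018.

Fei, J. and Luo, J. Common geodesics do not guarantee Fisher consistency of the structured SVM: Minimal counterexamples and a tree-metric classification. arXiv:2608.27203, 2026.

Flanders, H. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

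Liu, Y. Fisher consistency of multicategory support vector machines. In *AISTATS*, 2007.

Nowak-Vila, A., Bach, F., and Rudi, A. Consistent structured prediction with max-min margin Markov networks. In *ICML*, 2020.

Nowak-Vila, A., Rudi, A., and Bach, F. On the consistency of max-margin losses. In *AISTATS*, 2022.

Ramaswamy, H. G. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Schrijver, A. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

Struminsky, K., Lacoste-Julien, S., and Osokin, A. Quantifying learning guarantees for convex but inconsistent surrogates. In *NeurIPS*, 2018.

Taskar, B., Chatalbashev, V., Koller, D., and Guestrin, C. Learning structured prediction models: A large margin approach. In *ICML*, 2005.

Tewari, A. and Bartlett, P. On the consistency of multiclass classification methods. *JMLR*, 8, 2007.

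Tsochantaridis, I., Joachims, T., Hofmann, T., and Altun, Y. Large margin methods for structured and interdependent output variables. *JMLR*, 6, 2005.

Zhang, B. H. and Sandholm, T. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.

## Appendix A. Proof of Lemma 1

Take $G$ trivial if no symmetry is assumed. By (F2) and averaging, there is a $G$-invariant distribution $p$ with support $\mathcal Y$ and mean $D$.

**Step 1: obtaining a minimizer.** Consider families $(F_Y)_{Y\in\mathcal Y}$ of finite nonnegative convex functions on $\mathbb R^{n\times n}$ such that:

- (a) $F_Y$ has a subgradient in $C_k(Y)$ at every point;
- (b) $F_Y\le S(\cdot,Y)$, and for every $f$ the vector $(F_Y(f))_Y$ is a limit of vectors $(S(f_t,Y))_Y$;
- (c) $F_{\omega Y}(\omega f)=F_Y(f)$ for all $\omega\in G$.

The loss $S$ is one such family. For a given family, let $K$ be the convex cone of directions along which every $F_Y$ is nonincreasing. Choose a family that maximizes the dimension of $K\cap(-K)$.

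We claim that $K=-K$. Otherwise take $z\in K\setminus(-K)$. The sum $\bar z=\sum_{\omega\in G}\omega z$ is fixed by $G$ and lies in $K$. It is not in $-K$, since otherwise $-z=-\bar z+\sum_{\omega\ne1}\omega z$ would be in $K$.

The decreasing limits $F'_Y(f)=\lim_{t\to\infty}F_Y(f+t\bar z)$ are finite, nonnegative and convex, and they satisfy (b) and (c). They also satisfy (a). Indeed, the convergence is locally uniform, so the subgradients at $f$ stay bounded. Their limit points are subgradients of $F'_Y$, and $C_k(Y)$ is closed. The new family is constant along $K\cap(-K)$ and along $\bar z$, which contradicts maximality.

If $\sum_Yp_YF_Y$ is nonincreasing along a direction, then each nonnegative term is bounded above along it, and hence is nonincreasing. The direction lies in $K=-K$, so the sum is constant along it. The sum therefore has a minimizer $f$ (Rockafellar, 1970, Theorem 27.1). By averaging, we may take $f$ fixed by $G$.

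Take $(f_t)$ from (b), and let $P^*$ be a limit point of $P(f_t)$ for a consistent decoder. If $f$ minimizes $\sum_Yq_YF_Y$ for a distribution $q$ on $\mathcal Y$, then (b) makes $(f_t)$ a minimizing sequence for the risk of $S$ under $q$. So $P^*$ is Bayes optimal for every such $q$.

**Step 2: perturbing the distribution.** Choose $g_Y\in\partial F_Y(f)$ with $\sum_Yp_Yg_Y=0$. By averaging, assume $g_{\omega Y}=\omega g_Y$. By (F3), every subgradient of $F_Y$ has zero line sums and is nonnegative outside the support of $Y$. Since the weighted sum vanishes, each $g_Y$ is zero outside the support of $D$. Thus $g_Y\in V$.

*Claim. Suppose $e=\sum_{Z\in\mathcal Y}a_Zg_Z$, and $g_Y\pm e\in\partial F_Y(f)$ for some $Y$. Then $\Delta:=\sum_Za_Z(Z-D)$ is zero.*

For small $\eta$ of either sign, the weights $q=p-\eta a$ are positive and $g_Y+(\eta/q_Y)e\in\partial F_Y(f)$. Also $\sum_Zq_Zg_Z+\eta e=0$. Hence $f$ minimizes $\sum_Zq_ZF_Z$. After normalization, $q$ has mean $D-\eta\Delta/\sum_Zq_Z$.

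So $P^*$ is Bayes optimal at $D+s\Delta$ for some $s>0$ and for some $s<0$. For each $Z\in\mathcal Y$, this gives $\langle P^*-Z,D+s\Delta\rangle\ge0$. Balance gives $\langle P^*-Z,D\rangle\le0$. Using both signs of $s$, we obtain $\langle Z,\Delta\rangle=\langle P^*,\Delta\rangle$ for all $Z\in\mathcal Y$. Thus $\Delta$ is orthogonal to $V$. It also lies in $V$, which proves the claim.

**Step 3: linearity and sparsity.** The claim with $e=0$ shows that $g_Y\mapsto Y-D$ extends to a linear map from $\operatorname{span}\{g_Y\}\subseteq V$ onto $V$. By dimension, it is a bijection of $V$. Its inverse $M$ satisfies $M(Y-D)=g_Y$ and commutes with $G$.

Suppose $g_Y\pm e\in\partial F_Y(f)$. Both matrices have zero line sums and are nonnegative outside the support of $D$, where $g_Y$ vanishes. So $e\in V=\operatorname{span}\{g_Z\}$, and the claim gives $M^{-1}e=0$. Hence $g_Y$ is an extreme point of $\partial F_Y(f)$. By (F3), $g_Y\in C_k(Y)$. □

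## Appendix B. Proof of Theorem 2

We first show that a sparse affine map cannot have a zero whose coordinates lie at unrelated scales. We then use Lemma 1 to produce such a zero. All implied constants are absolute.

### B.1 Zeros of Sparse Affine Maps

**Lemma 2.** *Let $\kappa\ge2$ and $r=10\kappa^5$. Let $\xi:\mathbb R^r\to\mathbb R^r$ be an invertible affine map whose zero $x^*$ has positive coordinates. Suppose that for each $x\in\{0,1\}^r$, the vector $\xi(x)$ lies in a subspace $U_x$ spanned by $\kappa$ vectors from $\{0,\pm1\}^r$. Then there are four distinct indices $a,b,a',b'$ with*

$$\Big|\log\frac{x^*_a\,x^*_{b'}}{x^*_b\,x^*_{a'}}\Big|=O(r^4).$$

*Proof.* For a tuple $N=(N_0,\dots,N_r)$ of vectors in $\mathbb R^r$, write $N(x)=N_0+\sum_ix_iN_i$. Let $\mathcal N$ be the linear space of tuples with $N(x)\in U_x$ for all $x\in\{0,1\}^r$. Then $\xi(x)=K(x)$ for some $K\in\mathcal N$.

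Let $T_i=U_0+U_{\mathbf e_i}$, where $\mathbf e_i$ is the $i$th unit vector, and let $T_I=\sum_{i\in I}T_i$ for $I\subseteq[r]$. Every $N\in\mathcal N$ has $N_i\in T_i$.

By Cramer's rule, the orthogonal complement of a span of $\{0,\pm1\}$-vectors has an integer basis with entries of absolute value at most $r!$. In particular, $\mathcal N$ is defined by integer equations with coefficients of that size.

*Step 1: a few columns control the others.* This step adapts the compression idea for matrix spaces of bounded rank (Flanders, 1962) to the cube. We find $I\subseteq[r]$ with $|I|\le\kappa$ such that

$$N\in\mathcal N\text{ and }N_i=0\text{ for all }i\in I\quad\Longrightarrow\quad N_i\in T_I\text{ for all }i\in[r]. \tag{2}$$

Start with $I$ empty. If (2) fails at stage $t$, choose a violating tuple $N^t$, an index $i_t$, and a vector $\alpha_t\perp T_I$ with $\alpha_t\cdot N^t_{i_t}=1$. Then $i_t\notin I$, and we add it to $I$.

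Suppose this continues for $\kappa+1$ stages. For $x\in\{0,1\}^r$ supported on the chosen indices, form the square matrix with entries $\alpha_a\cdot N^b(x)$, where $1\le a,b\le\kappa+1$. Its rank is at most $\dim U_x\le\kappa$.

The coefficient of $x_{i_t}$ in entry $(a,b)$ is $\alpha_a\cdot N^b_{i_t}$. This is zero if $t<\max(a,b)$, and it is one if $a=b=t$. So the principal minor on $\{t,\dots,\kappa+1\}$ involves only the variables $x_{i_s}$ with $s\ge t$. It is affine in $x_{i_t}$, with slope equal to the minor on $\{t+1,\dots,\kappa+1\}$. Choosing $x_{i_{\kappa+1}},\dots,x_{i_1}\in\{0,1\}$ in turn makes all these minors nonzero. This contradicts the rank bound, so the required $I$ exists.

*Step 2: only a few scales remain.* Put $d=2\kappa^2$. The map $N\mapsto(N_i)_{i\in I}$ has rank at most $d$ on $\mathcal N$. So there are at most $d$ scalar entries of $N$ whose vanishing forces $N_i=0$ for all $i\in I$. Let $w\in\mathbb R^d$ list the values of these entries in $K$, padded with zeros.

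Let $\alpha\perp T_I$ be an integer vector with entries of absolute value at most $r!$, and let $i\in[r]$. By (2), the functional $N\mapsto\alpha\cdot N_i$ is a linear combination of the selected entries and the equations defining $\mathcal N$. Apply Cramer's rule in dimension $r(r+1)$ and evaluate at $K$. This gives

$$\alpha\cdot K_i=\frac{\mu\cdot w}{\mu_0},\qquad \mu\in\mathbb Z^d,\quad\mu_0\in\mathbb Z\setminus\{0\},\quad\|\mu\|_\infty,\,|\mu_0|\le H, \tag{3}$$

where $H=(r(r+1))!\,(r!)^{r(r+1)}$.

Any $d+1$ numbers of the form (3) satisfy a nontrivial integer relation with coefficients of absolute value at most $d!\,H^{d+1}$. Put $\Gamma=(d+1)!\,H^{d+1}$. There cannot be $d+1$ such nonzero numbers with each exceeding the previous one in absolute value by a factor greater than $\Gamma$. The largest number appearing in the relation would outweigh the rest.

Hence $d$ intervals of length $\log\Gamma$ cover the logarithms of the absolute values of all nonzero numbers of the form (3). Moreover, $\log\Gamma=O(dr^3\log r)=O(r^4)$.

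*Step 3: two ratios agree.* Let $I\subseteq I'\subseteq[r]$ with $|I'|\le\kappa+2d^2$. Then

$$\dim(U_0+T_{I'})\le\kappa(1+\kappa+8\kappa^4)<r.$$

Choose a nonzero integer vector $\alpha$ orthogonal to this space, with entries of absolute value at most $r!$. Put $R_i=\alpha\cdot K_i$ for $i\in[r]$. These numbers have the form (3) and vanish on $I'$. They are not all zero, because $\xi$ is invertible.

Since $\alpha\cdot K_0=0$, we have $\sum_iR_ix^*_i=0$. The two largest terms in absolute value have distinct indices $a,b\notin I'$, and

$$1\le\frac{|R_a|\,x^*_a}{|R_b|\,x^*_b}\le r.$$

Start with $I'=I$, add $a$ and $b$, and repeat. This yields $d^2+1$ disjoint ordered pairs. For two of them, $(\log|R_a|,\log|R_b|)$ falls in the same ordered pair of intervals. Their values of $\log(x^*_a/x^*_b)$ differ by at most $2\log\Gamma+\log r=O(r^4)$. □

### B.2 Balanced Matrices with One Small Entry

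**Lemma 3.** *Let $\lambda=3+2\sqrt2$. For every $\ell\ge1$ there is a balanced matrix of order $6\ell+1$ with one entry in $[\frac23\lambda^{-\ell},2\lambda^{-\ell}]$ and all other nonzero entries at least $1/7$.*

*Proof.* Take vertices $z_{-\ell},\dots,z_\ell$. Between each consecutive pair place two *connectors*, each adjacent to both members of the pair. Put a loop at every connector and at $z_0$.

Define $b_0=1$, $b_1=5$ and $b_{i+1}=6b_i-b_{i-1}$, and let $B=3b_\ell-b_{\ell-1}$. Give $z_i$ the weight $u_i=b_{|i|}/B$. Give each connector between $z_i$ and $z_{i+1}$ the weight $(1-u_i-u_{i+1})/4$. The matrix is symmetric and supported on this graph. Its entry on an edge is the sum of the endpoint weights, and on a loop it is twice the weight.

Each connector has line sum $1$. The two connectors between $z_i$ and a neighbor $z_{i'}$ contribute $(1+3u_i-u_{i'})/2$ to the line sum at $z_i$. That line sum is therefore $1$ in all three cases:

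- for $0<|i|<\ell$, by the recurrence;
- for $i=0$, because the loop adds $2u_0$ and $u_1=5u_0$;
- for $|i|=\ell$, because $3u_\ell-u_{\ell-1}=1$.

Since $b_{i+1}\ge5b_i$, we have $u_i+u_{i+1}\le3/7$. So every connector has weight at least $1/7$. Every nonzero entry involves a connector, except the loop at $z_0$, which equals $2/B$.

Finally, $b_i=c\lambda^i+(1-c)\lambda^{-i}$ with $c=\frac12+\frac1{2\sqrt2}$. This gives $\lambda^\ell\le B\le3\lambda^\ell$. □

### B.3 Completing the Proof

Let $\kappa=7k$, $r=10\kappa^5$, and $s_j=2rj^2+j$ for $j\in[r]$. These numbers form a Sidon set. Indeed, if $s_a+s_{b'}=s_b+s_{a'}$, then reduction modulo $2r$ gives $a+b'=b+a'$. The sums of squares then agree as well, so $\{a,b'\}=\{b,a'\}$.

Let $C_0$ be a large absolute integer. Let $D$ be block diagonal, with the matrices of Lemma 3 for $\ell_j=C_0r^4s_j$ as blocks. Their total order is $O(r^8)=O(k^{40})$, and we pad to order $n$ with an identity block. The matrix $D$ is balanced. Write $e_j$ for the position of the small entry in block $j$, and $\delta_j$ for its value. We have $\sum_j\delta_j<1/16$.

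Suppose that a consistent loss with $k$ rivals exists, and take $M$ from Lemma 1. Let $\mathcal W$ be the space of matrices $X$ on the support of $D$ whose line sums all equal one number $s(X)$. Define linear functionals on $\mathcal W$ by

$$L_j(X)=\big[M(X-s(X)D)\big]_{e_j}.$$

Then $L_j(D)=0$. Also $L_j(Y)\ge0$ for each $Y\in\mathcal Y$ that avoids $e_j$.

**A cube of mixtures.** Apply (F1) to $7D$. Since $7\sum_j\delta_j<1$, some rounding vanishes at every $e_j$. Dividing it by $7$ gives an average $\bar Z$ of seven members of $\mathcal Y$. This average is zero at every $e_j$ and at least $1/7$ on the rest of the support.

Choose $Y^j\in\mathcal Y$ that uses $e_j$. Let $Q(x)$ agree with $(1-x_j)\bar Z+x_jY^j$ on block $j$, and with the identity on the padding. Then $Q(x)_{e_j}=x_j$. The coordinates $e_1,\dots,e_r$ are therefore linearly independent on $V$. Since $M$ is onto, the $L_j$ are linearly independent too.

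Define the affine map $\xi(x)=(L_j(Q(x)))_{j\in[r]}$. For $x\in\{0,1\}^r$, the matrix $Q(x)$ averages seven members of $\mathcal Y$. By Lemma 1, $\xi(x)$ then lies in the span of $7k=\kappa$ vectors from $\{0,\pm1\}^r$.

**Locating the zero.** Consider a boundary point $x$ of the box $\prod_j[\delta_j/15,\,8\delta_j]$. Use either of the following choices, whenever its index set $I$ is nonempty:

$$I=\{j:x_j=8\delta_j\},\quad X=8D-Q(x);\qquad\qquad I=\{j:x_j=\delta_j/15\},\quad X=Q(x)-D/15.$$

In both cases $X\in\mathcal W$ is nonnegative, and its zeros within the support of $D$ are exactly the $e_j$ with $j\in I$. At the positions other than $e_1,\dots,e_r$, positivity follows from $8/7>1$ and $1/14>1/15$.

By (F2), $X$ is a strictly positive combination of all members of $\mathcal Y$ that avoid these zeros. So $L_j(X)\ge0$ for $j\in I$. Thus $\xi_j\le0$ on the face $x_j=8\delta_j$, and $\xi_j\ge0$ on the opposite face. The Poincaré–Miranda theorem states that a continuous map with these signs on a box has a zero in it. Call this zero $x^*$.

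No boundary point is a zero. Otherwise each $L_j$ with $j\in I$ would vanish on all the permutations in the combination above. By (F2), these span $\{X'\in\mathcal W:X'_{e_i}=0\text{ for all }i\in I\}$. The independent functionals $(L_j)_{j\in I}$ would then have the same span as the coordinates $(e_j)_{j\in I}$. This is impossible, because the former vanish at $D$ and the latter do not.

The zero set of $\xi$ is an affine subspace that meets the box and misses its boundary. It is therefore a single point, and $\xi$ is invertible.

**The contradiction.** Lemma 3 gives $\log x^*_j=-C_0r^4s_j\log\lambda+O(1)$. By the Sidon property, any four distinct indices satisfy

$$\Big|\log\frac{x^*_a\,x^*_{b'}}{x^*_b\,x^*_{a'}}\Big|\ge C_0r^4\log\lambda-O(1).$$

For large $C_0$, this contradicts Lemma 2. □

## Appendix C. Proof of Theorem 5

**Upper bound.** Let $Q$ attain $\Phi_\infty(f)$. By (F1), it is a convex combination of matrices $Q'\in\mathcal B_{n,k}$ whose entries differ from those of $Q$ by at most $1/k$. One of them has $\langle f,Q'\rangle\ge\langle f,Q\rangle$, and all have $h(Q')\le h(Q)+n/k$. Hence $\gamma(n,k)\le n/k$.

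**First lower bound.** The heaviest permutation in a mixture $Q\in\mathcal B_{n,k}$ shows that $h(Q)\ge n/k$. Since $h(J/n)=1$, taking $f=0$ gives $\gamma(n,k)\ge n/k-1$. This also proves the second lower bound when $k\le n/2$.

**Second lower bound.** Let $\Delta=\lfloor n/33\rfloor$ and $n/2<k\le\Delta^2$. Put $m=4\Delta$ and $t=\lfloor\Delta^2/k\rfloor$, so that $1\le t\le\Delta$. Build a digraph as follows.

- Take sets $A$ and $B$ of $m$ *centers* each, and a set $Z$ of $t$ *hubs*.
- Include all arcs from $Z$ to $A$, from $A$ to $B$, and from $B$ to $Z$.
- Give each center three *leaves*, joined to it in both directions. Put a loop at each leaf.

This uses $8m+t\le n$ vertices. The remaining $n_0$ vertices get only a loop.

Call a permutation *allowed* if it uses only these arcs. An allowed permutation has exactly $t$ arcs in each of $Z\times A$, $A\times B$ and $B\times Z$. Every center not on these arcs is swapped with one of its leaves. So the permutation has exactly $F=4m+2t+n_0$ fixed points.

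Let $D$ be the uniform mixture of the allowed permutations. Its entries are:

- $1/m$ on the arcs at hubs;
- $t/m^2$ on $A\times B$;
- $(1-t/m)/3$ on the arcs between centers and leaves;
- $(2+t/m)/3$ on the leaf loops.

Assign the charge $(2+t/m)/6$ to each leaf row and leaf column, and $1/m$ to each hub row and hub column. Assign $t/m^2$ to each row of $A$, and $1$ to each padding row. Every entry of $D$ is at most its row charge plus its column charge. Summing the charges gives

$$h(D)\le F+3t/m. \tag{4}$$

Now let $Q$ mix at most $k$ allowed permutations. Let $\nu_1,\nu_2,\nu_3$ be the largest weights of partial matchings in its blocks $Z\times A$, $A\times B$ and $B\times Z$. These blocks have disjoint rows and disjoint columns. Taking the three matchings together with all loops, and completing to a permutation, gives $h(Q)\ge F+\nu_1+\nu_2+\nu_3$.

The block $A\times B$ of $Q$ has total mass $t$ and at most $kt\le\Delta^2$ nonzero entries. Call a line of this block *heavy* if it has more than $\Delta$ nonzero entries. There are at most $\Delta$ heavy rows and at most $\Delta$ heavy columns.

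A center in $A$ leaves for $B$ exactly when it is entered from a hub. So the mass in the heavy rows equals the mass in the corresponding columns of $Z\times A$. That submatrix has at most $\Delta$ rows and $\Delta$ columns, so by (F1) its mass is at most $\Delta\nu_1$. Likewise, the heavy columns carry mass at most $\Delta\nu_3$. The rest of the block has maximum degree at most $\Delta$, so its mass is at most $\Delta\nu_2$. Therefore

$$h(Q)\ge F+t/\Delta=F+4t/m. \tag{5}$$

Finally, let $f$ be $0$ on the arcs of the digraph and $-n$ elsewhere. Suppose $Q\in\mathcal B_{n,k}$ puts weight $\beta$ on permutations that are not allowed. Then $\langle f,Q\rangle\le-n\beta$. Replacing those permutations by allowed ones changes $h$ by at most $n\beta$. By (5),

$$\langle f,Q\rangle-h(Q)\le-F-4t/m.$$

Since $\langle f,D\rangle=0$, comparison with (4) yields

$$\Phi_\infty(f)-\Phi_k(f)\ge\frac tm\ge\frac{\Delta^2/(2k)}{4\Delta}=\frac{\Delta}{8k}.\qquad\square$$
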